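# The price of independence of irrelevant matches in tournament ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence of irrelevant matches is known to contradict self-consistency. We determine what it costs in accuracy. Players have independent normal strengths with standard deviation $\sigma$, matches follow the Bradley–Terry model without draws, and the number of players tends to infinity before the number $T$ of rounds. Over all adaptive pairing systems and all ranking methods, the smallest expected share of misordered pairs is asymptotically $1/(\pi\sigma\sqrt T)$. This optimum cannot be reached if pairing depends only on current points and on lots, while the ranking is independent of irrelevant matches and weakly self-consistent. The best such format loses a factor that is strictly greater than one and has order $\max\{1,\sigma^{1/4}\}$. If $\sigma$ is known, the optimum is attained by the Swiss system with a self-consistent ranking. It is also attained by the points table under a pairing system that uses the whole history.

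**JEL classification:** C44, D71

**MSC class:** 62F07, 91B14

## 1 Introduction

A tournament with too many players for a round-robin needs two rules: one pairs the players and the other ranks them. Both usually rely on points. Ranking by points has good axiomatic and statistical foundations for round-robins (Rubinstein, 1980; Huber, 1963). It is also *independent of irrelevant matches*: the order of two players is unaffected by matches between others.

González-Díaz et al. (2014) question this property when players face different opponents. Csató (2019) proves that it contradicts the self-consistency axiom of Chebotarev and Shamis (1997). He also shows that it is compatible with a weak form of self-consistency, and names the Swiss system as the main case of concern. However, the contradiction is derived from a four-player example. It does not say whether independence makes rankings less accurate, or whether better pairing could repair the damage.

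This paper answers both questions for large fields with normal strengths and Bradley–Terry results. The main theorem covers every pairing system that uses only current points and lots, combined with any independent and weakly self-consistent ranking. No such format is asymptotically optimal, and we find the order of the unavoidable loss. The reason is a conflict between two requirements. Optimal accuracy needs nearly all matches to be even, whereas an accurate points table needs uneven ones. Dropping either independence or the restriction on pairing restores optimality.

The accuracy of Swiss tournaments has been studied through case studies (Csató, 2017) and simulations (Sziklai et al., 2022; Csató and Sziklai, 2026). Führlich et al. (2021) identify the strength difference between opponents as a main driver of ranking quality. Theorem 3.1 gives a rigorous counterpart of their observation. Glickman and Jensen (2005) design pairings to maximise information. The asymptotic results of Simons and Yao (1999), Chen et al. (2022) and Han et al. (2026) concern schedules that do not react to the results.

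Section 2 sets up the model. Section 3 proves the impossibility result and its sharpness. Section 4 gives the two optimal formats, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Ranking problems and axioms

We follow Csató (2019). A *ranking problem* $(N,R,M)$ has a player set $N=\{1,\dots,n\}$, a symmetric matrix $M$ of numbers of matches, and a skew-symmetric matrix $R$ of results with $|r_{ij}|\le m_{ij}$. It is *unweighted* if $m_{ij}\le1$ for all $i,j$. A *scoring procedure* $f$ gives a rating $f_i$ to each player in each ranking problem.

**Axiom 2.1.** *Independence of irrelevant matches* (IIM): the sign of $f_i-f_j$ depends only on rows $i$ and $j$ of $R$ and $M$.

Player $i$ *dominates* $j$ if the problem is a sum of $\max_{k,l}m_{kl}$ unweighted problems with the following property. In each of them, there is a bijection from the opponents of $i$ to those of $j$ under which $i$ has weakly better results against weakly higher rated opponents.

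**Axiom 2.2.** *Weak self-consistency* (WSC): if $i$ dominates $j$, then $f_i\ge f_j$, with strict inequality if one of the results is strictly better.

**Axiom 2.3.** *Self-consistency* (SC): WSC holds, and the inequality is also strict if one of the opponents is rated strictly higher.

### 2.2 Two ranking methods

**Definition 2.1.** *Row sum*, or *score*: $s_i=\sum_j r_{ij}$.

Row sum satisfies IIM and WSC (Csató, 2019, Proposition 4.5). The second method is the usual ridge version of the method of Zermelo (1929).

**Definition 2.2.** *Penalised Zermelo method* with parameter $\lambda>0$: the unique minimiser $z$ of the strongly convex function
$$U(x)=\frac\lambda2\sum_i x_i^2-\sum_i s_ix_i+\sum_{i<j}m_{ij}\log\cosh(x_i-x_j).$$

Its self-consistency follows from the monotonicity argument of Chebotarev and Shamis (1998).

**Lemma 2.1.** *The penalised Zermelo method is self-consistent.*

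*Proof.* We have $s_i=\lambda z_i+\sum_k m_{ik}\tanh(z_i-z_k)$. Suppose that $i$ dominates $j$ and $z_i\le z_j$. Termwise comparison gives $s_i\le s_j$, while domination gives $s_i\ge s_j$. Hence $z_i=z_j$, and no inequality in the domination is strict. ∎

### 2.3 Tournament formats

The following model is assumed in all later statements.

The number $n$ is even, and the unknown *strengths* $\theta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. In each of $T$ rounds, a *pairing system* chooses a perfect matching, using only earlier pairings, earlier results and independent lots. Rematches are allowed.

If $i$ meets $j$, the result $r\in\{-1,1\}$ of $i$ has mean $\tanh d$, where $d=\theta_i-\theta_j$. Given the strengths and the current pairing, results are independent of each other and of the past. This is the model of Bradley and Terry (1952).

A *score group* consists of all players with the same current score.

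**Definition 2.3.** A pairing system is *standings-based* if each round is formed in two steps.

1. The numbers of matches within and between score groups are chosen. They may depend on $n$, $T$, $\sigma$, the round, the past and present group sizes, and lots.
2. A matching with these numbers is drawn uniformly.

One example is the *random draw*, a uniform matching in every round. Another is the *Swiss system*, which here sorts the players by score, breaks ties by lot, and pairs them consecutively.

A *format* is a pairing system together with a scoring procedure. Two quantities describe it:

- The *error* $\mathcal E$ is the expected share of pairs ranked against their strengths, with ties counting one half.
- The *imbalance* is $b=\mathbb E[d\tanh d]$ for a uniformly chosen match.

Always $b\le\mathbb E|d|\le2\sigma$. The imbalance $b_0$ of the random draw has order $\min\{\sigma,\sigma^2\}$.

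**Definition 2.4.** The *relative error* is $\rho=\pi\sigma\sqrt T\,\mathcal E$. A family of formats indexed by $n$ and $T$ is *efficient* if $\lim_T\limsup_n\rho=1$. The *price* of a class of formats is $\liminf_T\liminf_n\inf\rho$, the infimum being taken over the class.

Below, $Z$ is standard normal. Positive constants $c,C$ may depend on $\sigma$ unless they are called absolute.

### 2.4 Large fields

The *record* of a player lists its strength $\theta$ and, for each round $t$, the strength $\theta'_t$ of its opponent and its result $r_t$. Let $W_t$ be its number of wins and $S_t=2W_t-t$ its score after $t$ rounds. Let $P_n$ be the empirical distribution of the $n$ records.

**Lemma 2.2.** *Fix $T$ and take standings-based systems with $n\to\infty$.*

*(i) With probability $1-O(1/n)$, no cycle of matches, including a rematch, lies within a fixed distance of a given player.*

*(ii) Along a subsequence, $P_n$ converges in distribution to a random law $P$ with the following properties almost surely. The pair $(\theta,\theta'_t)$ is exchangeable with $\mathcal N(0,\sigma^2)$ marginals. Given $\theta$ and the first $t$ rounds, $\theta'_{t+1}$ has a law $\nu_{t,W_t}$ that depends only on $W_t$. Given also $\theta'_{t+1}$, the mean of $r_{t+1}$ is $\tanh(\theta-\theta'_{t+1})$.*

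*(iii) If the share of each group meeting each group converges in probability to a constant, then $\nu_{t,k}$ is the corresponding mixture of the laws of $\theta$ given $W_t=l$. In this case $P$ is deterministic and the whole sequence converges.*

*Proof.* Given the past, a player in a group of size $m$ meets a specified player with probability at most $2/m$. Summed over all players, these bounds give at most $2T$. Degrees equal $T$, so the expected number of matches closing a cycle of bounded length is $O(1)$. The players are exchangeable, and (i) follows.

Under $P_n$, each pair $(\theta,\theta'_t)$ is exchangeable, with the empirical law of the strengths as its marginals. This gives tightness and the first property in (ii).

Let $F$ be a bounded continuous function of the record up to round $t$, and $H$ a bounded continuous function of strength. Suppose that $n_{kl}$ members of group $k$ meet group $l$ in the next round. Given the past and these numbers, the sum
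$$\frac1n\sum_{i\text{ in group }k}F_i\,H(\theta'_{i,t+1})$$
has mean $\bar F_k\sum_l(n_{kl}/n)\bar H_l+O(1/n)$, where bars denote group averages. The matching is generated by uniform permutations of the groups, and a transposition changes the sum by $O(1/n)$. Hence its variance is $O(1/n)$.

Taking limits for countable determining families of $F$ and $H$ gives the second property in (ii), and also (iii). The last property follows from the law of large numbers for the results of one round. ∎

## 3 The impossibility result

### 3.1 Efficiency requires even matches

**Proposition 3.1.** *For any sequence of formats with $T\to\infty$ and $n/T^2\to\infty$, we have $\liminf\rho\ge1$. If $\rho\to1$, then $b\to0$.*

*Proof.* It suffices to argue along subsequences. Choose two players at random and call them 1 and 2. Their difference $\Delta=\theta_1-\theta_2$ has the $\mathcal N(0,2\sigma^2)$ density $\varphi_2$. It is independent of $\theta_1+\theta_2$ and of the other strengths. Reveal these quantities and $|\Delta|$ to the ranking method.

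Let $\Lambda$ be the likelihood of the history with $\theta_1,\theta_2$ exchanged, divided by its true likelihood. Write $\mathbb E_a$ for expectation given $\Delta=a/\sqrt T$. The optimal test of the sign of $\Delta$ gives
$$\sqrt T\,\mathcal E\ge\int_0^\infty\varphi_2(a/\sqrt T)\,\mathbb E_a\min\{1,\Lambda\}\,da.\tag{1}$$

The two players meet with probability at most $T/(n-1)=o(T^{-1/2})$. Along a subsequence, their conditional probability of meeting therefore tends to zero for almost every $a$. Fix such an $a$.

Pairing probabilities cancel from $\Lambda$. If the players do not meet, Taylor expansion gives $\log\Lambda=J-V/2+o(1)$, where
$$J=\frac a{\sqrt T}\sum\mp(r-\tanh d),\qquad V=\frac{a^2}T\sum(1-\tanh^2d).$$
The sums run over their matches against third players, with the minus sign for player 1. Thus $J$ is a martingale with increments $O(T^{-1/2})$ and predictable variance $V\le2a^2$.

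Put $w=2a^2-V$ and $\Lambda'=\Lambda\exp(\sqrt wZ-w/2)$, with $Z$ independent. By the martingale central limit theorem, $\log\Lambda'$ converges to $\mathcal N(-a^2,2a^2)$. Jensen's inequality gives
$$\mathbb E_a\min\{1,\Lambda\}\ge\mathbb E_a\min\{1,\Lambda'\}\to2\,\mathbb P(Z>a/\sqrt2).\tag{2}$$
The limit integrates to $2/\sqrt\pi$, and $\varphi_2(0)=1/(2\sigma\sqrt\pi)$. Fatou's lemma in (1) proves the first claim.

If $\rho\to1$, the gap in (2) tends to zero for almost every $a$ along a further subsequence. Given $(\Lambda,w)$, this gap is a continuous function that is positive when $\Lambda,w>0$. Since $\log\Lambda$ is tight, $w\to0$ in probability.

Let $H_1$ be the average of $\tanh^2d$ over the matches of player 1. We have $a^2H_1\le w$, so integration over $1\le a\le2$ yields
$$\sqrt T\,\mathbb E\big[H_1\mathbf 1\{1\le\sqrt T\Delta\le2\}\big]\to0.$$
Now average over the choice of player 2. The share of players satisfying the condition, multiplied by $\sqrt T$, converges in probability to the $\mathcal N(0,\sigma^2)$ density at $\theta_1$. This is positive, so $H_1\to0$ in probability. Finally, $b\le2\sigma(\mathbb EH_1)^{1/2}\to0$. ∎

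### 3.2 An inequality for the number of wins

The next lemma is the key step. It says that final scores can separate nearby strengths only if expected scores have been far apart for a long time. The proof is a discrete form of the contact-set argument behind the parabolic Aleksandrov–Bakelman principle (Tso, 1985). The count of order $a^3$ in it parallels the cube-root threshold in the coin problem (Braverman et al., 2021).

**Lemma 3.1.** *Let $W_0=0$, and let the Markov chain $W_t$ move from $k$ to $k+1$ with probability $p=p_t(k;\theta)\in(0,1)$ and stay otherwise. Assume $0\le\partial_\theta p\le2p(1-p)$. Then $a(\theta)=\max_k\partial_\theta\mathbb P_\theta(W_T\ge k)$ satisfies*
$$a(\theta)^4\le\frac{64}{27}\sum_{t=1}^T\partial_\theta\mathbb E_\theta W_t.$$

*Proof.* Fix $\theta$. For $0\le k\le t+1$, put $u_{t,k}=\mathbb P_\theta(W_t\ge k)$ and $A_{t,k}=\partial_\theta u_{t,k}$. With $q=1-p$ and $\mu=u_{t,k}-u_{t,k+1}$,
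$$u_{t+1,k+1}=pu_{t,k}+qu_{t,k+1},\qquad A_{t+1,k+1}=pA_{t,k}+qA_{t,k+1}+\mu\,\partial_\theta p.\tag{3}$$
Thus $A_{t,k}\ge0$. Also $\sum_kA_{t,k}=\partial_\theta\mathbb E_\theta W_t$. We may assume $a>0$.

For $|x|\le a/2$, define
$$L_{t,k}(x)=A_{t,k}-a\,u_{t,k}(1-u_{t,k})+x\left(u_{t,k}-\tfrac12\right),\qquad B_t(x)=\max\left\{\tfrac a2,\ \max_kL_{t,k}(x)\right\}.$$
Call $(t,k)$ *large* if $A_{t,k}>a/4$. Only the line of a large pair can exceed $a/2$. In particular, $B_0=a/2$. Some line at time $T$ has average value at least $3a/4$, so
$$\int_{-a/2}^{a/2}(B_T-B_0)\,dx\ge a^2/4.\tag{4}$$

By (3),
$$L_{t+1,k+1}\le pL_{t,k}+qL_{t,k+1}+\gamma,\qquad\gamma=pq\mu(2-a\mu)_+.$$
The slopes of the two lines on the right differ by $\mu$. The region below $pL_{t,k}+qL_{t,k+1}+\gamma$ and above both lines is therefore a triangle with area
$$\frac{\gamma^2}{2\mu}\left(\frac1p+\frac1q\right)=\frac{pq}2\,\mu(2-a\mu)_+^2\le\frac4{27a}.$$
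Hence each large pair at time $t+1$ contributes at most $4/(27a)$ to $\int(B_{t+1}-B_t)$, and other pairs contribute nothing. By (4), there are at least $27a^3/16$ large pairs. The sum of $A_{t,k}$ over them is at least $27a^4/64$. ∎

### 3.3 The conflict between accuracy and even matches

**Theorem 3.1.** *For all $\sigma$ and $T$ there is $n_0$ with the following property. If $n\ge n_0$, the pairing system is standings-based, and the scoring procedure satisfies IIM and WSC, then*
$$\mathcal E\ge\frac1{15\sqrt{1+\sigma T\sqrt b}}.$$

*Proof.* **Step 1: reduction to numbers of wins.** Let $\chi_{ij}$ be $1$, $1/2$ or $0$ according as $f_i$ is greater than, equal to or smaller than $f_j$. By Lemma 2.2(i) and exchangeability, with probability $1-O(1/n)$ the $2T$ opponents of $i$ and $j$ are distinct and different from $i,j$. In that case IIM makes $\chi_{ij}$ a function of four disjoint sets: the players whom $i$ has beaten, those who have beaten $i$, and the same two sets for $j$.

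Turning a loss of $i$ into a win cannot lower $\chi_{ij}$. To see this, use IIM to delete all other matches and to give a spare player $h$ the same opponents and results as $i$. WSC gives $f_h=f_i$, so $\chi_{hj}=\chi_{ij}$. Now improve the result of $i$. IIM keeps $\chi_{hj}$ fixed, and WSC gives $f_i\ge f_h$.

Let $D(k,l)$ be the average of $\chi_{ij}$ over all ordered pairs $(i,j)$ and all choices of the four sets in which $i$ has $k$ wins and $j$ has $l$ wins. Then $0\le D\le1$, $D$ is nondecreasing in $k$, and $D(k,l)+D(l,k)=1$. Given the two strengths and win totals, the four sets are uniformly distributed by exchangeability. Thus
$$\mathcal E=2\,\mathbb E\big[D(W_{1,T},W_{2,T})\mathbf 1\{\theta_1<\theta_2\}\big]+O(1/n).$$

Suppose that the theorem fails along a sequence with $n\to\infty$. Pass to a subsequence along which $D$, $b$ and $P_n$ converge. For a limit law $P$, define $\mathcal E(P)$ by the last formula, using two independent records from $P$. Define $b(P)$ as the mean of $d\tanh d$ under $P$, averaged over the rounds. The marginals are normal, so $\mathcal E\to\mathbb E\,\mathcal E(P)$ and $b\to\mathbb E\,b(P)$.

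**Step 2: applying Lemma 3.1.** Fix $P$. Given $\theta$, the process $W_t$ is a Markov chain with
$$p_t(k;\theta)=\int F(\theta-y)\,\nu_{t,k}(dy),\qquad F=(1+\tanh)/2.$$
Since $F'=2F(1-F)$, Jensen's inequality gives $0\le\partial_\theta p\le2p(1-p)$.

Gaussian integration by parts and the exchangeability of $(\theta,\theta'_u)$ give
$$\mathbb E[\partial_\theta\mathbb E_\theta W_t]=\frac{\mathbb E[\theta S_t]}{2\sigma^2}=\frac1{4\sigma^2}\sum_{u\le t}\mathbb E[d_u\tanh d_u]\le\frac{T\,b(P)}{4\sigma^2}.$$
By Lemma 3.1, $\mathbb Ea(\theta)^4\le16T^2b(P)/(27\sigma^2)$. Let $\Gamma$ be an antiderivative of $a$. The Gaussian Poincaré inequality yields
$$\operatorname{Var}\Gamma(\theta)\le\sigma^2\,\mathbb Ea(\theta)^2\le\tfrac45\sigma T\sqrt{b(P)}.\tag{5}$$

**Step 3: the error.** For two players of equal strength $y$, the mean of $D$ is $1/2$. As $D$ is monotone with values in $[0,1]$, lowering the first strength to $x$ lowers this mean by at most $\Gamma(y)-\Gamma(x)$. Consequently,
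$$\mathcal E(P)\ge\mathbb E\left(\tfrac12-|\Gamma(\theta_1)-\Gamma(\theta_2)|\right)_+=\tfrac14\int\psi^2,$$
where $\psi$ is the density of $\Gamma(\theta)$ plus an independent uniform variable on $[-1/4,1/4]$.

Centre this density, and let $v$ be its variance. Then $\int(5v-x^2)_+\psi(x)\,dx\ge4v$. The Cauchy–Schwarz inequality gives $\int\psi^2\ge3/(5\sqrt{5v})\ge1/(4\sqrt v)$. By (5), $v\le\frac45\sigma T\sqrt{b(P)}+\frac1{48}$. Hence
$$\mathcal E(P)\ge\frac1{14.4\sqrt{1+\sigma T\sqrt{b(P)}}}.$$
The right-hand side is convex in $b(P)$. Averaging over $P$ contradicts the choice of the sequence. ∎

The bound is sharp up to a constant factor for every fixed imbalance up to that of the random draw.

**Proposition 3.2.** *There is an absolute constant $C$ with the following property. Fix $\sigma$ and $0<b^*\le b_0$. For all large $T$, and then all large $n$, some standings-based system has $b\le b^*$ and gives row sum an error of at most $C/\sqrt{\sigma T\sqrt{b^*}}$.*

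*Proof.* The idea is to let narrow divisions of players take turns in using the available range of scores. By Lemma 2.2(iii), it suffices to prescribe the pairing shares in the limit law. They can be realised by pairing $o(n)$ players differently. Call an event *rare* if its probability decays faster than every power of $T$.

Put $\beta=b^*/(2b_0)$ and $g(x)=\mathbb E\tanh(x-\theta)$. The derivative $g'$ is the convolution of $1/\cosh^2$ with the density $\varphi$ of $\theta$. Therefore $0<g'\le g'(0)\le1$ and $|g''|\le2g'$, and
$$g'(x)\ge g'(0)e^{-x^2/(2\sigma^2)},\qquad b_0=2\sigma^2\,\mathbb Eg'(\theta)\le2\sigma^2g'(0).\tag{6}$$

**Step 1: divisions.** Begin with $T_1=\lfloor\beta T\rfloor$ rounds of random draws. Except on a rare event, the score is then within $\sqrt T\log T$ of $T_1g(\theta)$.

Define $\theta^*$ by $\mathbb P(\theta>\theta^*)=T^{-0.26}$, and put $S^*=T_1g(\theta^*)$. Since $\theta^*$ has order $\sqrt{\log T}$, we have $g'=T^{-o(1)}$ on $[-\theta^*-1,\theta^*+1]$.

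Divide $[-S^*,S^*]$ into equal cells of length $\ell\sim T^{0.6}$. Each cell defines a *division*. Its *strength interval* is the preimage of the cell under $T_1g$, which has length $(1+o(1))\ell/(\beta Tg')=T^{-0.4+o(1)}$.

Each division owns one or more points called *markers*, initially the midpoint of its cell. In every later round, a player with score in $[-S^*,S^*]$ belongs to the division of the nearest marker. The remaining players form the upper and lower *pools*, with strength intervals $(\theta^*,\infty)$ and $(-\infty,-\theta^*)$.

**Step 2: pairing.** A division is either *held* or *released*.

- A member of a held division meets a pool member with probability $T^{-0.27}$. The upper pool is used if its score exceeds the nearest marker, and the lower pool otherwise.
- All other matches of division members are drawn at random within their division.
- The remaining members of the two pools play against the opposite pool as far as possible, and within their own pool otherwise.

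**Step 3: the timetable.** Group consecutive cells into batches of $K$ cells, where $k\le K\le5k$ and $k=(\beta g')^{-1/2}$ is evaluated at the lowest strength of the batch. This is possible because $1\le k\le T^{o(1)}$ and $g'$ is constant up to a factor $1+o(1)$ across $T^{o(1)}$ cells.

First hold all divisions for $T^{0.9}$ rounds. Then the batches work in parallel, each within its own range of length $K\ell$. A batch treats its divisions in increasing order as follows.

1. Move the marker of the current division to the centre. Move the markers of earlier divisions into the lowest quarter, and those of later divisions into the highest quarter.
2. Release the current division for $Q=\lfloor T/(20k)\rfloor$ rounds.
3. Replace its marker by markers with spacing $T^{0.45}$ covering the central interval of length $K\ell/4$. Hold it again, and wait $T^{0.9}$ rounds.

Markers move by at most $T^{-0.3}$ per round. They keep their order and stay at least $T^{0.4}$ from each other and from the ends of the batch. There is room for this since $K=T^{o(1)}$. A batch needs at most $K(Q+T^{0.9+o(1)})\le T/4+o(T)$ rounds. Afterwards its markers rest until round $T$.

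**Step 4: players follow their markers.** Call a player *misplaced* if its strength is farther than $T^{-0.49}$ from the strength interval of its current division or pool. We show by induction on the round that misplacement is rare. It is rare after round $T_1$. Assume that its probability has been at most $T^{-10}$ so far.

Then each division has mass at least $1/T$, and each pool has mass $(1+o(1))T^{-0.26}$. A share $1-o(1)$ of each pool has $|\theta|>\theta^*+1/\log T$. For a player who is not misplaced, this has three consequences.

- In a pool, its score drifts outwards by at least $1/2$ per round.
- In a held division, its score drifts towards the nearest marker by at least $T^{-0.27}/(2\log T)-T^{-0.4+o(1)}$.
- During a release, its total drift is at most $(1+o(1))Q\ell k^2/T\le(1+o(1))K\ell/20$.

So, while the division is held, the distance to the nearest marker has bounded increments, and it has drift at most $-T^{-0.28}$ whenever it is at least 2. Apply Azuma's inequality to all time intervals. Except on a rare event, this distance never rises by more than $T^{0.3}$, and it falls below $T^{0.3}$ in each waiting period. In the same way, a pool member never moves inwards by more than $T^{0.3}$, and a released player stays within $K\ell/10$ of the centre.

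Outside a rare event, a player can thus change its division or pool only in the first waiting period, across a boundary within $T^{0.3}$ of its score at round $T_1$. Such a change does not make it misplaced. This completes the induction.

**Step 5: imbalance and error.** After round $T_1$, all but a share $o(1)$ of the matches have $d=o(1)$. Hence $b\le\beta b_0+o(1)<b^*$.

Pairs within a pool contribute $O(T^{-0.52})$ to the error. Apart from rare events, players in different divisions or pools are misordered only if both strengths lie within $T^{-0.49}$ of the same boundary. These pairs contribute $O(T^{0.4-0.98})$.

Consider two members of one division with strength difference $x>0$. During the release, their expected results differ by at least $x/2$ per round. Each then settles at a marker within $T^{0.45}$ of its score. By Hoeffding's inequality, they are misordered or tied with probability at most
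$$\exp\left(-\frac{(Qx/2-4T^{0.45})_+^2}{4Q}\right),$$
up to a rare event. The integral of this bound over $x$ is $O(Q^{-1/2})$. By (6), with absolute constants,
$$\mathcal E\le\frac{C}{\sqrt T}\int\frac{\varphi(x)^2}{(\beta g'(x))^{1/4}}\,dx+o(T^{-1/2})\le\frac{C'}{\sqrt{\sigma T\sqrt{b^*}}}.\qquad∎$$

We can now state the main result.

**Theorem 3.2.** *Let $\Pi(\sigma)$ be the price of the formats with standings-based pairing and a scoring procedure satisfying IIM and WSC. Then $\Pi(\sigma)>1$ for every $\sigma>0$, so no family of such formats is efficient. Moreover, for an absolute constant $C$,*
$$\tfrac16\sigma^{1/4}\le\Pi(\sigma)\le C\max\{1,\sigma^{1/4}\}.$$

*Proof.* For $n\ge n_0$, Theorem 3.1 gives
$$\rho\ge\frac{\pi\sigma}{15\sqrt{1/T+\sigma\sqrt b}}.\tag{7}$$
If $\Pi(\sigma)\le1$, there is a sequence of such formats with $T\to\infty$, $n\ge\max\{n_0,T^3\}$ and $\limsup\rho\le1$. Proposition 3.1 gives $\rho\to1$ and $b\to0$. Then (7) gives $\rho\to\infty$, a contradiction.

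The lower bound follows from (7) and $b\le2\sigma$. The upper bound is Proposition 3.2 with $b^*=b_0$. ∎

## 4 How to achieve efficiency?

In this section, norms and expectations refer to a uniformly chosen player or match. We write $\xi\preceq T^{-\alpha}$ if $\limsup_n\xi\le T^{-\alpha+o(1)}$.

### 4.1 Giving up independence of irrelevant matches

We first need a moment bound showing that Swiss matches are even.

**Lemma 4.1.** *In the Swiss system, $\|\sinh d\|_4\preceq T^{-1/4}$.*

*Proof.* By Lemma 2.2 and uniform integrability, we may work in the limit law. There, the next opponent's strength $\theta'$ is an independent copy of $\theta$ given $S_t$. So $S_t$ is distributed as a sum of $t$ independent signs.

**Step 1: score groups are stochastically ordered.** For a state $e=(w,l)$ of $w$ wins and $l$ losses, let $H_e(\theta)$ be the probability of reaching it. Let $p_e(\theta)=1-q_e(\theta)$ be the probability of winning the next match. Put
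$$\alpha_e=\frac{H_{(w+1,l)}}{H_ep_e},\qquad\beta_e=\frac{H_{(w,l+1)}}{H_eq_e}.$$
We claim that $\alpha_e$ is nondecreasing and $\beta_e$ is nonincreasing in $\theta$. On the boundary, $\alpha_{(w,0)}=\beta_{(0,l)}=1$.

Suppose that the claim holds for $e$, and write $e^+=(w+1,l)$ and $e^-=(w,l+1)$. Then $\alpha_{e^-}=1+O$ and $\beta_{e^+}=1+1/O$, where
$$O=\frac{H_{e^+}q_{e^+}}{H_{e^-}p_{e^-}}=\frac{\alpha_e}{\beta_e}\cdot\frac{q_{e^+}}{q_e}\cdot\frac{p_e}{p_{e^-}}.$$
Up to a constant, $q_{e^+}/q_e$ is the mean of the nondecreasing function $H_{e^+}/H_e$ under the density proportional to $F(y-\theta)H_e(y)\varphi(y)$. This density increases with $\theta$ in likelihood ratio order, since $F=(1+\tanh)/2$ is log-concave. Hence $q_{e^+}/q_e$ is nondecreasing. Using $F(\theta-y)$ instead shows that $p_{e^-}/p_e$ is nonincreasing.

Thus $O$ is nondecreasing, and the claim follows by induction on $w+l$. In particular, $H_{e^+}/H_{e^-}$ is nondecreasing, so the law of $\theta$ given $S_t$ increases stochastically with $S_t$.

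**Step 2: a fourth moment.** Put $Y_t=S_t-\sqrt t\,\theta/\sigma$ and $m_t=\mathbb EY_t^4$. Represent $S_t$ as a nondecreasing function of $Z$. Tusnády's inequality states that $|S_t-\sqrt tZ|\le2+Z^2/4$ (Bretagnolle and Massart, 1989).

Generate $\theta'$ as a conditional quantile given $S_t$, at an independent uniform level. For each level, Step 1 makes $\theta'$ a nondecreasing function of $Z$. Monotone couplings minimise the $L^4$ distance, and $\sigma Z$ has the law of $\theta$. Hence $\|\sigma Z-\theta'\|_4\le\|d\|_4$ for $d=\theta-\theta'$, and
$$m_t\le C(1+t^2\,\mathbb Ed^4).\tag{8}$$

Define $Y_t'$ with $\theta'$ in place of $\theta$, so that $Y_t-Y_t'=-\sqrt t\,d/\sigma$. Symmetry and $|x^3-y^3|\ge|x-y|^3/4$ give
$$\mathbb E[Y_t^3r_{t+1}]=\tfrac12\mathbb E[(Y_t^3-Y_t'^3)\tanh d]\le-c\,t^{3/2}\,\mathbb E|d^3\tanh d|.$$
For $t\ge2$, normal tails give $\mathbb Ed^4\le C\sqrt{\log t}\,\mathbb E|d^3\tanh d|+Ct^{-2}$.

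Now expand the fourth power of $Y_{t+1}=Y_t+r_{t+1}+O(|\theta|/\sqrt t)$. Using (8) and the trivial bound $m_t\le Ct^2$, we obtain
$$m_{t+1}\le m_t+C(1+\sqrt{m_t})-\frac{c\,m_t}{\sqrt{t\log t}}.$$
The sequence decreases whenever it exceeds a large multiple of $t\log t$, so $m_t\le Ct\log t$. It follows that $\mathbb Ed^4\le C(\log t)/t$.

Finally, average over the rounds. We have $|\sinh d|\le T^{o(1)}|d|$ for $|d|\le C\sqrt{\log T}$, and larger values contribute $O(T^{-2})$ to $\mathbb E\sinh^4d$. ∎

Let $\mathcal H$ be the history of pairings and results, and let $y=\mathbb E[\theta\mid\mathcal H]$. Put $\eta_i=\sum(r-\tanh d)$, summed over the matches of $i$.

**Lemma 4.2.** *In the Swiss system with $\lambda=\sigma^{-2}$,*
$$\|y_i-\theta_i-\eta_i/T\|_2\preceq T^{-3/4}\qquad\text{and}\qquad\|z_i-y_i\|_1\preceq T^{-3/4}.$$

*Proof.* Pairing probabilities do not involve $\theta$, so its posterior density is proportional to $e^{-U}$. Write $\mathbb E'$ for posterior expectation and $G=\nabla U(\theta)$. Then $G_i=\lambda\theta_i-\eta_i$.

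Let $u$ be the unit vector $e_i$ for a player $i$, or $e_i-e_j$ for a match between $i$ and $j$. Put
$$\delta=u^\top(\theta-y),\qquad v=\mathbb E'\delta^2,\qquad\zeta=\delta-u^\top G/T.$$
Integration by parts gives
$$\mathbb E'G=0,\quad\mathbb E'[\delta\,u^\top G]=|u|^2,\quad\mathbb E'[\delta^2u^\top G]=0,\quad\mathbb E'(u^\top G)^2=\mathbb E'[u^\top\nabla^2U\,u].\tag{9}$$

**Step 1: posterior variances.** The inequality of Brascamp and Lieb (1976), for a density proportional to $e^{-U}$ with $\nabla^2U$ positive definite, states that
$$v\le\mathbb E'[u^\top(\nabla^2U)^{-1}u].$$
In particular, $v\le2\sigma^2$ and $\mathbb E'\zeta^2\le C$. By Lemma 2.2(i), we may therefore ignore the event that the matches within distance three of $i$ contain a cycle. Off this event, (9) gives
$$0\le\mathbb E'\zeta^2\le v-|u|^2/T+C/T^2.\tag{10}$$

Consider the electrical network in which each match has resistance $\cosh^2d$ and each player is joined to the ground by resistance $\sigma^2$. By Thomson's principle, $u^\top(\nabla^2U)^{-1}u$ is the least energy of a flow with sources $u$.

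Spread the flow from each source equally over its matches, omitting the match $ij$ if $u=e_i-e_j$. Spread it equally over the next $T-1$ matches of each opponent, and then send it to the ground. The energy is at most
$$\frac{|u|^2}T+\frac CT\,\overline{\sinh^2d}+\frac C{T^2}\,\overline{\cosh^2d},$$
where the bars average over the matches of the first and second level, respectively.

All players have $T$ matches, so a random match at either level is uniformly distributed. Lemma 4.1, Jensen's inequality and (10) now give
$$\big\|v-|u|^2/T\big\|_2\preceq T^{-3/2},\qquad\|\zeta\|_2\preceq T^{-3/4}.\tag{11}$$
The case $u=e_i$ proves the first claim.

**Step 2: an approximate minimiser of $U$.** Take $u=e_i-e_j$. The posterior law of $\delta$ is centred and log-concave, so $\mathbb E'\delta^4\le Cv^2$ (Borell, 1974). Thus $\mathbb E\delta^4\preceq T^{-2}$. By (9), $\mathbb E'\delta^3=\mathbb E'[\delta^2\zeta]$, so $\|\mathbb E'\delta^3\|_1\preceq T^{-7/4}$.

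Put $x=y_i-y_j=\mathbb E'd$, for which $\|x\|_4\preceq T^{-1/4}$. Use $\tanh''x=-2x+O(|x|^3)$ and $|\tanh''x|\le2|x|$. Taylor expansion gives
$$\mathbb E'\tanh d=\tanh x-\frac{2x}T+O\left(|x|\left|v-\frac2T\right|+\frac{|x|^3}T+|\mathbb E'\delta^3|+\mathbb E'\delta^4\right),$$
$$\tanh\big((1-2/T)x\big)=\tanh x-\frac{2x}T+O(|x|^3/T).$$
By (11), the two left-hand sides differ by $\preceq T^{-7/4}$ in $L^1$. Sum over the $T$ matches of a player and use $\mathbb E'G=0$. For $\tilde y=(1-2/T)y$, this yields $\|\partial_iU(\tilde y)\|_1\preceq T^{-3/4}$.

**Step 3: stability.** We have
$$\sum_i\operatorname{sign}(\tilde y_i-z_i)\big(\partial_iU(\tilde y)-\partial_iU(z)\big)\ge\lambda\sum_i|\tilde y_i-z_i|,$$
because each match contributes a nonnegative amount by the monotonicity of $\tanh$. Since $\nabla U(z)=0$ and $\|\tilde y_i-y_i\|_1\le2\sigma/T$, the second claim follows. ∎

For a law $P$ on $\mathbb R^2$, let $\kappa(P)$ be the probability that the two coordinates order two independent samples oppositely, with ties counting one half. Let $\mathcal W$ be the Wasserstein distance with $\ell^1$ cost.

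**Lemma 4.3.** *If both marginals of $Q$ have densities at most $K$, then $|\kappa(P)-\kappa(Q)|\le8K\,\mathcal W(P,Q)$.*

*Proof.* Take two independent copies of an optimal coupling. In one coordinate, let $x,x'$ be the values under $Q$, and let $e,e'$ be their displacements. The order can change only if $|x-x'|\le2\max\{|e|,|e'|\}$. This has probability at most $8K\,\mathbb E|e|$. Add the bounds for the two coordinates. ∎

**Theorem 4.1.** *The Swiss system, ranked by the self-consistent penalised Zermelo method with $\lambda=\sigma^{-2}$, is efficient.*

*Proof.* In the limit law and given $\theta$, the sum $\eta$ is a martingale with bounded increments and predictable variance $T-\sum\tanh^2d$. By Lemma 4.1, the subtracted term has mean $o(T)$. The martingale central limit theorem and $\mathbb E[\eta^2\mid\theta]\le T$ show that the conditional law of $\eta/\sqrt T$ tends to $\mathcal N(0,1)$ in mean Wasserstein distance.

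Let $Q_T$ be the law of $(\theta,\theta+Z/\sqrt T)$, with $Z$ independent of $\theta$. Let $\hat P$ be the empirical law of $(\theta_i,z_i)$ or that of $(\theta_i,y_i)$. In both cases, Lemmas 2.2 and 4.2 give
$$\limsup_n\mathbb E\,\mathcal W(\hat P,Q_T)=o(T^{-1/2}).\tag{12}$$
The formula for normal orthant probabilities gives $\kappa(Q_T)=\pi^{-1}\arctan(1/(\sigma\sqrt T))$. Lemma 4.3 completes the proof. ∎

### 4.2 Pairing on more than the standings

An organiser who uses the whole history can first estimate the strengths and then steer the scores towards the estimates. The steering below uses a quadratic drift argument familiar from queueing theory (Tassiulas and Ephremides, 1992).

**Theorem 4.2.** *For every $\sigma$, there is a family of pairing systems under which row sum is efficient.*

*Proof.* Put $\tau=\lceil T^{0.9}\rceil$. Play $T-\tau$ Swiss rounds, and let $y$ be the posterior mean at that time. All estimates below hold for large $T$ and then large $n$. By Lemma 4.2, $\|y_i-\theta_i\|_2\le CT^{-1/2}$. Put
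$$\psi_{ij}=\tanh(y_i-y_j),\qquad\gamma_i=\frac1{2(n-1)}\sum_j\psi_{ij}.$$

After $t$ further rounds, the *surplus* of $i$ is $D_i(t)=s_i-t\gamma_i$, where $s_i$ is its current score. The surpluses sum to zero. To form the next round, draw a uniform matching and keep the pairs with $(D_i-D_j)(y_i-y_j)<0$. Sort the other players by $y$ and pair them consecutively.

Given the strengths and the pairing, the mean result of $i$ is $\psi_{ij}$ in a kept pair and zero otherwise, up to an error of $L^2$ norm $CT^{-1/2}$. Here we use that the gaps in consecutive pairs sum to at most the range of $y$, whose mean is $o(n)$.

Let $h$ be convex with bounded second derivative. Taylor expansion, followed by symmetrisation over two random distinct players $i,j$, gives
$$\mathbb Eh(D_i(t+1))-\mathbb Eh(D_i(t))\le-\tfrac14\mathbb E\big|(h'(D_i)-h'(D_j))\psi_{ij}\big|+CT^{-1/2}\|h'(D_i)\|_2+2\sup h''.\tag{13}$$

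First take $h(x)=x^2$. Initially $\mathbb ED_i^2\le T$, so (13) keeps $\mathbb ED_i^2\le CT$ throughout. Summing (13) gives $\sum_{t<\tau}\mathbb E|(D_i-D_j)\psi_{ij}|\le CT$. Hence, for some $t^*$ among the last $\lceil T^{2/3}\rceil$ values of $t$, the summand is at most $CT^{1/3}$.

With probability $1-O(1/T)$, no interval of length $\sigma/5$ contains more than a quarter of the $y_i$. This follows from the law of large numbers for the strengths and Markov's inequality for $\sum_i(y_i-\theta_i)^2$. On this event, for all $i,j$, at least half of the players $k$ satisfy $|\psi_{ik}|,|\psi_{jk}|\ge\tanh(\sigma/10)$.

Average $|D_i-D_j|\le|D_i-D_k|+|D_j-D_k|$ over these $k$, and use $\mathbb ED_i^2\le CT$ off the event. Since the surpluses sum to zero, we obtain $\mathbb E|D_i(t^*)|\le CT^{1/3}$.

Now apply (13) from $t^*$ onwards with $h(x)=\sqrt{T^{2/3}+x^2}$. This gives $\mathbb E|D_i(\tau)|\le CT^{1/3}$, so the final scores satisfy $\|s_i/\tau-\gamma_i\|_1=o(T^{-1/2})$.

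Let $(\theta,Y)$ have law $Q_{T-\tau}$, and put $\Gamma(x)=\frac12\mathbb E\tanh(x-Y)$. By (12), $\|\gamma_i-\Gamma(y_i)\|_1=o(T^{-1/2})$. So the empirical law of $(\theta_i,s_i/\tau)$ is within expected distance $o(T^{-1/2})$ of the law of $(\theta,\Gamma(Y))$.

The latter law has the same value of $\kappa$ as $Q_{T-\tau}$, because $\Gamma$ is increasing. Its marginal densities are bounded uniformly in $T$, because $\Gamma'(x)\ge ce^{-2|x|}$. Lemma 4.3 and $\tau=o(T)$ finish the proof. ∎

## 5 Conclusions

Table 1 collects the results for large fields with normal strengths and Bradley–Terry outcomes.

**Table 1: The price of different classes of formats**

| Pairing | Ranking | Price | Source |
|---|---|---|---|
| Arbitrary | Arbitrary | $1$ | Proposition 3.1, Theorem 4.1 |
| Swiss | SC | $1$ | Theorem 4.1 |
| Arbitrary | IIM and WSC | $1$ | Theorem 4.2 |
| Standings-based | IIM and WSC | $>1$, of order $\max\{1,\sigma^{1/4}\}$ | Theorem 3.2 |

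The theorem of Csató (2019) forces a choice between IIM and SC. In our model, under standings-based pairing, the two options differ in cost. Self-consistency costs nothing to first order. Keeping IIM and weakening self-consistency always loses accuracy, and the loss is unbounded as the field becomes more diverse.

Several limits should be kept in mind. The results are asymptotic, and the proof gives no numerical lower bound on $\Pi(\sigma)-1$ for moderate $\sigma$. Tie-breaks based on opponents' scores violate IIM, so Theorem 3.2 does not cover them. Drawn matches and seeding by earlier ratings lie outside the model. It remains open to find the exact value of $\Pi(\sigma)$, to decide whether WSC can be dropped from Theorem 3.2, and to determine whether the least squares or generalized row sum method is efficient in the Swiss system.
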